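# Sequential PAC Learning with an Unknown Noise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a pac-learner can decide for itself to stop, if each binary label is flipped independently at a common unknown rate $\eta<1/2$. The answer is given by the *capacity* $m$ of the concept class under the domain distribution: the number of randomly labelled points at which the chance of a perfect fit falls to one half.

Our main result is a lower confidence bound for $\eta$ that is valid for every target in the class and every distribution. At fixed confidence, it is within $\tilde O(\sqrt{m/n})$ of $\eta$ after $n$ examples. It needs neither finite VC dimension nor uniform convergence. It yields a stopping rule for any hypothesizer: for fixed $\eta$ and $\delta$, the expected sample size is a constant multiple of what the hypothesizer needs to reach error $\epsilon/2$, plus $\tilde O(m/\epsilon^2)$. On some instances this overhead is optimal up to logarithms. Conversely, if $\eta\ge2\epsilon$, every reliable learner needs $\Omega(\sqrt m)$ examples whatever the target, and if $m=\infty$ it stops with probability at most $\delta$.

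Under standard measurability conditions, and with unrestricted hypotheses, it follows that the classes sequentially learnable at an unknown noise rate are exactly the universal Glivenko–Cantelli classes. The results concern data only: our estimator takes exponential time.

## 1 Introduction

We consider learning a classifier from examples whose labels are sometimes wrong. The learner reads as many examples as it chooses and then returns a hypothesis, which must be accurate with high probability. It is not told how often the labels are wrong.

**Motivation:** Schuurmans and Greiner [1995] showed what is gained by letting a pac-learner choose its own sample size. Their Procedure S tests the proposals of a hypothesizer on new examples and returns the first to pass. It stops early when the hypothesizer guesses well, and it applies even to classes of infinite VC dimension, such as decision trees. They named classification noise as the chief obstacle to using it in practice.

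The difficulty is easy to state. Suppose a hypothesis disagrees with 10% of new labels. It may be perfect, with a noise rate of 10%. Or there may be no noise, and it may have missed a tenth of the target. To stop, the learner must establish that the remaining disagreement is noise. We ask when this is possible and what it costs.

### 1.1 Pac-learning with noise

**Problem:** Let $C$ be a nonempty class of concepts $c:X\to\{0,1\}$.[^1] An *instance* $(P,c,\eta)$ consists of a distribution $P$ on $X$, a target $c\in C$ and a rate $0\le\eta<1/2$. Examples $\langle x,\tilde y\rangle$ are independent, with $x\sim P$ and with $\tilde y$ equal to $c(x)$ flipped independently with probability $\eta$ [Angluin and Laird, 1988]. The instance is *noise-free* if $\eta=0$. The error of a hypothesis $h$, which need not belong to $C$, is $P\{h(x)\ne c(x)\}$.

Throughout, $0<\epsilon<1/2$ and $0<\delta\le1/20$. The letter $K$ denotes positive absolute constants, and $T$ is the number of examples a learner reads.

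**Definition 1** *A sequential learner is* reliable *if, on every instance, the probability that it stops and returns a hypothesis of error greater than $\epsilon$ is at most $\delta$. It* learns *$C$ if it is reliable and stops with probability 1 on every instance.*

[^1]: We assume that $X$ is a standard Borel space, that concepts are Borel, and that for each $k$ the set of labelled $k$-samples fitted by some concept is universally measurable. This holds for every class with a Borel parameterization. Learners are assumed measurable.

**Results:** For finite classes and classes of finite VC dimension, an unknown rate can be handled by minimizing training error [Angluin and Laird, 1988; Laird, 1988]. Stopping rules based on Rademacher averages adapt to the distribution [Koltchinskii, *et al.*, 2000]. These methods depend on uniform convergence.

Noise rates can also be estimated from a region on which the target is constant [Scott, 2015; Liu and Tao, 2016]. If the existence of such a region is not assumed, this bounds the rate from above, whereas stopping needs a bound from below. The theory of universal rates covers classes of infinite VC dimension [Hanneke and Moran, 2026], but its guarantees depend on the unknown distribution and do not tell a learner when to stop.

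On the negative side, estimates of the Bayes error can converge arbitrarily slowly [Antos, *et al.*, 1999], and assumption-free inference cannot tell label noise from fine structure [Barber, 2020]. Verifying an agnostic learner takes $\Omega(\sqrt d/\epsilon^2)$ examples in the worst case at VC dimension $d$ [Mutreja and Shafer, 2023]. Dughmi and Pour [2026] study noise-free guarantees that can be certified from unlabelled data, and meet a quadratic gap resembling the one below.

To our knowledge, no earlier result characterizes, for an arbitrary class, the instances on which a learner can stop under noise of unknown rate.

### 1.2 Issue

One might expect that a learner can stop exactly when uniform convergence holds. This is false.

**Example:** Let $C$ be the closed convex subsets of the plane, and let the target be the unit disk. If $P$ is uniform on the unit circle, then $C$ fits every labelling of every sample, almost surely. We will see that no reliable learner can then stop with probability above $\delta$ when $\eta>\epsilon$.

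Now spread half of the mass uniformly over the disk. Uniform convergence still fails, because of the circle. Yet we will see that the noise rate can be certified to within $O(n^{-1/2})$, and that a reliable learner stops in finite expected time.

**Approach:** The two cases differ in whether $C$ can fit *all* of a large set of random labels.

**Definition 2** *Draw $k$ points from $P$ and label them by independent fair coins. Let $f(k)$ be the probability that some concept in $C$ fits all $k$ labels. The* capacity *is*
$$m=m(C,P)=\min\{k: f(k)\le 1/2\},$$
*with $m=\infty$ if there is no such $k$.*

This is Cover's [1965] notion of capacity, applied to a general class and distribution. The function $f$ is nonincreasing, and $f(k+l)\le f(k)f(l)$. Hence
$$f(k)\le 2^{-\lfloor k/m\rfloor},\tag{1}$$
and $m=\infty$ exactly when $f\equiv1$.

Finite capacity is a weak requirement. A class of finite capacity may still fit 99% of any number of random labels. We show that it is nevertheless enough to measure the noise rate at parametric speed, with a sample size nearly linear in $m$.

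## 2 Sequential pac-learning with noise

A hypothesis of error $\xi$ disagrees with a noisy label with probability $q=\eta+(1-2\eta)\xi$. So $\xi\le\epsilon$ if and only if
$$q\le\epsilon+(1-2\epsilon)\eta.\tag{2}$$
New examples give an upper bound on $q$. What remains is to find a lower bound on $\eta$.

**Obvious approach:** The least training error in $C$ is at most that of the target, so it gives a valid lower confidence bound. But this bound need not approach $\eta$. In the second case of our example, take the convex hull of the positively labelled points on the circle. It makes no training mistakes on the circle and covers almost all of the disk, so its training error tends to $\eta/2$.

**Better approach:** To test whether the rate is $\theta$, imagine removing noise of rate $\theta$ from the labels. If $\theta=\eta$, the result is labelled by the target, and $C$ fits every subsample. If $\theta<\eta$, some noise remains, and $C$ fails to fit large subsamples.

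Noise cannot literally be removed. It can be removed in expectation, by the standard unbiased correction [Warner, 1965; Natarajan, *et al.*, 2013]. Applied to many labels at once, however, that correction produces exponentially large terms of both signs.

Procedure D (Figure 1) avoids this by correcting one label at a time and clipping at each step. It takes any positive score $g$ on partial labellings, where $*$ marks an omitted example, and turns it into a positive score on noisy labellings.

> **Procedure D** $(g,\theta,\lambda;\ \tilde y_1,\dots,\tilde y_n)$
>
> SET $g_0=g$, a positive function on $\{0,1,*\}^n$.
>
> FOR $t=1,\dots,n$ and each $z\in\{0,1,*\}^{n-t}$, put $a_*=g_{t-1}(*,z)$, put $a_b=\min\{g_{t-1}(b,z),\,3a_*\}$ for $b=0,1$, and let
> $$g_t(z)=(1-\lambda)a_*+\lambda\,\frac{(1-\theta)a_{\tilde y_t}-\theta a_{1-\tilde y_t}}{1-2\theta}.$$
>
> RETURN the number $g_n$.

*Figure 1: Procedure D*

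Write $v(p)=p(1-p)$. All proofs are in the Appendix.

**Lemma 1** *Let $0\le\theta<1/2$ and $0<\lambda\le(1-2\theta)/8$. Let $y_1,\dots,y_n$ be independent bits. Form $\tilde y$ by flipping each independently with probability $\theta$. Form $Z$ by replacing each $y_t$ independently by $*$ with probability $1-\lambda$. Then $G=\mathrm D(g,\theta,\lambda;\tilde y)$ is positive, and the following hold.*

*(a) $E\,G\le E\,g(Z)$.*

*(b) Suppose each $\Pr\{y_t=1\}$ is $\alpha$ or $1-\alpha$, where $0<\alpha\le1/2$. Put $\eta=\theta+\alpha(1-2\theta)$. If $8\lambda\le1-v(\theta)/v(\eta)$, then $E[1/G]\le E[1/g(Z)]$.*

Thus $n$ noisy labels can stand in for about $\lambda n$ labels with the noise removed, and $\lambda$ depends on neither $n$ nor $g$. Part (a) preserves the validity of a test, and part (b) preserves its power.

Comparing flips with erasures one coordinate at a time is a known technique for entropies [Samorodnitsky, 2016; Polyanskiy and Wu, 2017]. Here we need an explicit statistic that does not depend on which way each bit is biased, since those directions are the unknown target.

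Procedure E (Figure 2) applies D to a grid of candidate rates.

> **Procedure E** $(C,\delta;\ \langle x_1,\tilde y_1\rangle,\dots,\langle x_n,\tilde y_n\rangle)$
>
> LET $g(z)=1$ if $C$ fits $\{\langle x_t,z_t\rangle:z_t\ne*\}$, and $g(z)=e^n$ otherwise.
>
> LET $\theta_j=j^2/(8n)$ for $j\ge0$, and let $J$ be the last index with $\theta_J<1/2$.
>
> FOR $1\le j<j+k\le J$, compute $G_{jk}=\mathrm D(g,\theta_j,\lambda_{jk};\tilde y)$, where $\lambda_{jk}=\frac18\big(1-v(\theta_j)/v(\theta_{j+k})\big)$.
>
> REJECT $j$ if $G_{jk}\ge3k(k+1)/\delta^2$ for some $k$. (So $J$ is never rejected.)
>
> RETURN $\hat\eta=\theta_{j-1}$ for the least $j\ge1$ that is not rejected.

*Figure 2: Procedure E*

**Theorem 1** *For every class $C$, every $n\ge1$ and every instance, $\Pr\{\hat\eta>\eta\}\le\delta$. If $m=m(C,P)$ is finite, then with probability at least $1-\delta$,*
$$\sqrt\eta-\sqrt{\hat\eta}\ \le\ K\sqrt{\frac{m\ln(m/\delta)}{n}}.$$

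Procedure E is given neither $P$ nor $m$. Its accuracy is uniform over targets, including those that cannot yet be learned from $n$ examples.

Procedure N (Figure 3) combines this bound with the propose-and-test scheme of Procedure S. It accepts any hypothesizer $H$, that is, any map from noisy samples to hypotheses.

> **Procedure N** $(C,\epsilon,\delta,H)$
>
> FOR $s=1,2,\dots$, with $n=2^s$ and $\delta_s=\delta/(2s(s+1))$:
>
> - CALL $H$ on $n$ new examples to obtain $h$.
> - DRAW $n$ more. Let $\hat q$ be the fraction on which $h$ disagrees with the label, and let $\hat\eta$ be the output of $\mathrm E(C,\delta_s)$ on them.
> - RETURN $h$ if $\big(\sqrt{\hat q}+\sqrt{\ln(1/\delta_s)/n}\big)^2\le\epsilon+(1-2\epsilon)\hat\eta$.

*Figure 3: Procedure N*

For a given instance, let $n_H$ be the least positive integer such that, from any $n\ge n_H$ examples, $H$ reaches error at most $\epsilon/2$ with probability at least $0.9$. Put
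$$\Delta=\epsilon(1-2\eta),\qquad A=\frac{\eta+\Delta}{\Delta^2}.$$
Up to a constant factor, $A$ is the number of tosses needed to tell a coin of bias $\eta$ from one of bias $\eta+\Delta$.

**Theorem 2** *Procedure* N *is reliable for every $C$ and $H$. On every instance with $m<\infty$,*
$$E\,T\le K\left(n_H+A\,m\ln\frac{m\ln(2A)}{\delta}\right).$$
*There is a hypothesizer, with outputs not restricted to $C$, for which $n_H<\infty$ on every instance.*

In the noise-free case a lucky hypothesizer lets S stop after a number of examples that does not depend on $C$. With an unknown noise rate this is impossible, however simple the target.

**Theorem 3** *Let a learner be reliable, or merely reliable on all noise-free instances. Run it on any instance $(P,c,\eta)$.*

*(a) If $m=\infty$ and $\eta>\epsilon$, it stops with probability at most $\delta$.*

*(b) If $m<\infty$ and $\eta\ge2\epsilon$, then $E\,T\ge\sqrt m/K-K$.*

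Theorems 2 and 3 together answer our question. **For $\eta>\epsilon$, some reliable learner stops almost surely on $(P,c,\eta)$ if and only if $m(C,P)<\infty$.** A single procedure does so on all such instances. For a fixed instance and fixed $\delta$, its overhead is $O(\epsilon^{-2}\ln\ln(1/\epsilon))$ as $\epsilon\to0$. So although learning can be arbitrarily slow, certifying the result is either impossible or nearly as fast as estimating the bias of a coin.

## 3 Efficiency

**Illustration:** Table 1 lists some capacities.

| Class | Distribution | Capacity |
|---|---|---|
| VC dimension $d$ | any | at most $2d+1$ |
| any | has an atom of mass $p$ | $O(1/p)$ |
| planar convex sets | half on the circle, half on the disk | finite |
| planar convex sets | uniform on the circle | $\infty$ |
| monotone functions on $\{0,1\}^k$ | uniform | at least $(4/3)^{k/2}/\sqrt2$ |
| decision trees on $\mathbb R^k$ | atomless | $\infty$ |

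*Table 1: Capacities of some classes.*

The first row is Sauer's lemma. In the second, the atom soon appears with both labels. In the third, a negative point falls inside a positive triangle with positive probability. In the fifth, a given ordered pair of sample points satisfies $x\le x'$ with probability $(3/4)^k$, and antichains are shattered. In the remaining rows, almost every sample is shattered.

The last row shows that the use of S with unrestricted decision trees does not survive noise of unknown rate $\eta>\epsilon$. The fifth shows that, for $\eta\ge2\epsilon$, a reliable learner of monotone functions needs $2^{\Omega(k)}$ uniform examples even when the target is constant.

**Tightness:** The overhead in Theorem 2 cannot be reduced, apart from the terms $\ln m$ and $\ln\ln(2A)$.

**Theorem 4** *For each $0<p\le1/2$ there are $C$, $P$ and $c$, with $1/p\le m\le2/p$, such that for $\eta\ge6\epsilon$ every reliable learner has*
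$$E\,T\ge \frac{A\,m\ln(1/\delta)}{576}$$
*on $(P,c,\eta)$.*

**Explanation of the gap:** On a particular instance, the cost of stopping may lie near $\sqrt m$ or near $m$. A finer quantity says which.

Let $R=R(C,P)$ be the least number of examples from which some test says "random"

- with probability at least $15/16$ on points from $P$ with fair-coin labels, and
- with probability at most $1/16$ on every noise-free instance, whatever its distribution.

This is a refutation problem of the kind studied by Vadhan [2017] and by Kothari and Livni [2018]. Let $T^*$ be the infimum of $E\,T$ on a given instance over all reliable learners, including those designed for that instance.

**Theorem 5** *If $m<\infty$, then $\sqrt m/2\le R\le4m$. If also $\eta\ge2\epsilon$, then for every target,*
$$R/K-K\ \le\ T^*\ \le\ K A\,R\ln\frac{R\ln(2A)}{\delta}.$$

For fixed $\epsilon,\delta$ and $\eta\ge2\epsilon$, this determines $T^*$ up to a logarithmic factor and an additive constant, for every class, distribution and target. The learner in the upper bound is tuned to the instance, unlike Procedure N, but it is reliable everywhere.

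The square root does occur. Let $C$ be the subsets of $[0,1]$ with at most $d$ points, and let $P$ be uniform, so that $m=2d+1$. Draw $K\sqrt d$ examples, and say "random" if at least a quarter are positive and the positive points are distinct. On a noise-free instance the positives come from at most $d$ points, so a repetition is likely. Hence $R=O(\sqrt m)$.

**Limitations:** For classes of finite VC dimension, minimizing training error has a better dependence on $\epsilon$ than Theorem 2, and can be run alongside N. Our bound matters when capacity is much smaller than VC dimension, and especially when the latter is infinite. It also relies on the flip rate being the same at every point.

**Computation:** Procedure D examines $3^n$ partial labellings. A polynomial-time substitute is unlikely in general, even when consistency is easy to check. Parities on $\{0,1\}^k$ have $m\le2k+1$. An efficient estimator satisfying Theorem 1 would distinguish parities with noise rate $1/4$ from random labels, which is believed to be hard.

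## 4 Additional results

**Special cases:** Suppose the learner is told that $\eta\ge\eta_0$, and need only be reliable on such instances. It can then use $\eta_0$ in place of $\hat\eta$. With the hypothesizer of Theorem 2, it stops almost surely, for every class, whenever
$$\eta<\eta_0+\epsilon(1-2\eta_0).$$
In particular, every class is learnable at a known rate.

This tolerance is sharp. Suppose $m=\infty$ and the inequality is strictly reversed. Adding flips of rate $\eta_0$ to the learner's input gives a learner that is reliable on noise-free instances. Apply Theorem 3(a) to it at the rate $(\eta-\eta_0)/(1-2\eta_0)>\epsilon$. The original learner then stops on $(P,c,\eta)$ with probability at most $\delta$.

**Range of applicability:** A class is *universal Glivenko–Cantelli* if, for each $P$, the empirical frequencies of its concepts converge uniformly to their probabilities almost surely. Every class of finite VC dimension has this property, as does every class on a countable domain.

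A sequential *agnostic* learner must stop almost surely on every distribution over $X\times\{0,1\}$. With probability at least $1-\delta$, its hypothesis must have misclassification probability at most $\epsilon$ above the infimum over $C$.

**Theorem 6** *Fix any $\epsilon$ and $\delta$ in the stated ranges, and allow unrestricted hypotheses. The following are equivalent.*

1. *Some sequential learner learns $C$ at an unknown noise rate.*
2. *$m(C,P)<\infty$ for every $P$.*
3. *$C$ is universal Glivenko–Cantelli.*
4. *$C$ has a sequential agnostic learner.*

The step from 2 to 3 is a theorem of Talagrand [1987]. Thus uniform convergence is necessary for stopping on all instances, although our example shows that it is unnecessary on a given one.

## 5 Conclusion

**Research directions:** The factor $\ln m$ in Theorem 1 comes from a union bound over candidate rates, and we do not know whether it is needed. Nor do we know whether one estimator can achieve $R$ in place of $m$ on all instances. It would also be useful to treat flip rates that depend on the label or the point, and to find efficient versions of Procedure E for particular classes.

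**Contributions:** We have extended propose-and-test pac-learning to classification noise of unknown constant rate, for arbitrary measurable concept classes. When the rate exceeds $\epsilon$, stopping is possible exactly where the class cannot memorize arbitrarily many random labels. Wherever that holds, the rate can be certified at parametric speed, without uniform convergence and without first learning the target.

## Appendix: Proofs

### Proof of Lemma 1

Consider one step of D, and suppose $g_{t-1}$ is positive. Put
$$s_b=\frac{a_b}{a_*}-1\in(-1,2],\qquad \hat s_b=\frac{(1-\theta)s_b-\theta s_{1-b}}{1-2\theta}.$$
Then $g_t(z)=a_*(1+\lambda\hat s_{\tilde y_t})$ and $|\lambda\hat s_b|\le2\lambda/(1-2\theta)\le1/4$. So $g_t$ is positive.

Condition on $\tilde y_1,\dots,\tilde y_{t-1}$ and on $z=(Z_{t+1},\dots,Z_n)$. This fixes $a_*,s_0,s_1$ and does not affect the law of $(y_t,\tilde y_t,Z_t)$. Write $S=s_{y_t}$ and $\hat S=\hat s_{\tilde y_t}$. Direct calculation gives $E[\hat S\mid y_t]=S$.

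(a) We have
$$E\,g_t(z)=(1-\lambda)a_*+\lambda E\,a_{y_t}\le E\,g_{t-1}(Z_t,z).$$
Remove the conditioning and chain these inequalities over $t=n,\dots,1$.

(b) Put $\rho=1-v(\theta)/v(\eta)\in(0,1]$. Since $v(\eta)-v(\theta)=(1-2\theta)^2v(\alpha)$, we have $\rho=(1-2\theta)^2v(\alpha)/v(\eta)$. Also
$$\operatorname{Var}S=v(\alpha)(s_1-s_0)^2,\qquad \operatorname{Var}\hat S=\frac{v(\eta)(s_1-s_0)^2}{(1-2\theta)^2}.$$
The means agree, so $E\hat S^2\le ES^2/\rho$. Using $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, and then $\lambda\le\rho/8$, we get
$$E\frac{a_*}{g_t(z)}\le1-\lambda ES+\frac\lambda4ES^2=(1-\lambda)+\lambda E(1-S/2)^2.$$

We claim that $(1-s_b/2)^2\le a_*/g_{t-1}(b,z)$. If $a_b$ was clipped, then $s_b=2$ and the left side is 0. Otherwise the right side is $1/(1+s_b)$, and
$$(1+s)(1-s/2)^2=1-s^2(3-s)/4\le1\qquad\text{for }s\le2.$$
Therefore $E[1/g_t(z)]\le E[1/g_{t-1}(Z_t,z)]$. Chain these as before. ∎

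### Proof of Theorem 1

Since $v\le1/4$, we have $0<\lambda_{jk}\le(1-2\theta_j)^2/8$. So Lemma 1 applies to every call of D, conditionally on $x_1,\dots,x_n$.

*Validity.* First suppose the rate is exactly $\theta_j$. Take $y_t=c(x_t)$ in Lemma 1(a). Then $g(Z)=1$, so $E\,G_{jk}\le1$. By Markov's inequality, $j$ is rejected with probability at most
$$\sum_{k\ge1}\frac{\delta^2}{3k(k+1)}=\frac{\delta^2}{3}.$$

Now let $\eta$ be arbitrary. If $\eta>\theta_J$, then $\hat\eta\le\eta$ always. Otherwise let $j\ge1$ be least with $\theta_j\ge\eta$. Then $\theta_j-\eta\le j/(4n)$ and $v(\theta_j)\ge j^2/(16n)$. Under rate $\theta_j$, the likelihood ratio of the sample at rate $\eta$ has second moment
$$\left(1+\frac{(\theta_j-\eta)^2}{v(\theta_j)}\right)^n\le(1+1/n)^n<3.$$
By Cauchy–Schwarz, $j$ is rejected at rate $\eta$ with probability at most $\delta$. If it is not rejected, then $\hat\eta\le\theta_{j-1}\le\eta$.

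*Accuracy.* Let $i$ be the index with $\theta_i\le\eta<\theta_{i+1}$, so $i\le J$. Take $1\le j<i$ and put $k=i-j$. Let $\alpha=(\eta-\theta_j)/(1-2\theta_j)$.

The observed labels can be generated by flipping $c(x_t)$ with probability $\alpha$ to get $y_t$, and then flipping $y_t$ with probability $\theta_j$. Since $v(\theta_i)\le v(\eta)$, Lemma 1(b) gives
$$E[1/G_{jk}]\le\Pr\{C\text{ fits }Z\}+e^{-n}.$$

Flipping a bit with probability $\alpha$ is the same as replacing it by a fair coin with probability $2\alpha$. So $Z$ contains a subsample of $B\sim\mathrm{Bin}(n,2\alpha\lambda_{jk})$ points from $P$ with fair-coin labels. To fit $Z$, a concept must fit this subsample. By (1), and since $1-2^{-1/m}\ge1/(2m)$,
$$\Pr\{C\text{ fits }Z\}\le E\,2^{-\lfloor B/m\rfloor}\le2\exp\left(-\frac{EB}{2m}\right).\tag{3}$$

Because $1-\theta_i-\theta_j\ge(1-2\theta_j)/2$,
$$2\alpha\lambda_{jk}\ge\frac{(\theta_i-\theta_j)^2(1-\theta_i-\theta_j)}{4(1-2\theta_j)v(\theta_i)}\ge\frac{(\theta_i-\theta_j)^2}{8\theta_i}\ge\frac{(\sqrt{\theta_i}-\sqrt{\theta_j})^2}{8}=\frac{k^2}{64n}.$$
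As $k^2\le4n$, it follows that $E[1/G_{jk}]\le3e^{-k^2/(128m)}$.

By Markov's inequality, the probability that some $j$ with $1\le j\le i-k_0$ escapes rejection is at most
$$\sum_{k\ge k_0}\frac{9k(k+1)}{\delta^2}e^{-k^2/(128m)}\le\frac{Km^{3/2}}{\delta^2}e^{-k_0^2/(256m)}.$$
This is at most $\delta$ for an integer $k_0\le K\sqrt{m\ln(m/\delta)}$. When all these $j$ are rejected, $\sqrt{\hat\eta}\ge(i-k_0)/\sqrt{8n}$, while $\sqrt\eta<(i+1)/\sqrt{8n}$. ∎

### Proof of Theorem 2

The relative entropy between coins of biases $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. So by Chernoff's bound, each of the events $\sqrt{\hat q}\ge\sqrt q+t$ and $\sqrt{\hat q}\le\sqrt q-t$ has probability at most $e^{-nt^2}$.

*Reliability.* At stage $s$, except with probability $2\delta_s$, the left side of the stopping test is at least $q$, and $\hat\eta\le\eta$. A hypothesis returned in that case satisfies (2). Finally, $\sum_s2\delta_s=\delta$.

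*Sample size.* Let $\tau_s=K\sqrt{m\ln(m/\delta_s)/2^s}$, where $K\ge1$ is the constant of Theorem 1. Suppose that
$$2^s\ge n_H\qquad\text{and}\qquad\tau_s\le\frac1{16\sqrt A}.\tag{4}$$
With probability at least $0.9-2\delta_s\ge3/4$, we have
$$q\le\eta+\Delta/2,\qquad\sqrt{\hat q}\le\sqrt q+\tau_s,\qquad\hat\eta\ge\eta-2\tau_s\sqrt\eta.$$
The left side of the test is then at most
$$\eta+\Delta/2+4\tau_s\sqrt{\eta+\Delta}+4\tau_s^2\le\eta+\Delta\left(\tfrac12+\tfrac14+\tfrac1{64}\right).$$
The right side is at least $\eta+\Delta-2\tau_s\sqrt\eta\ge\eta+7\Delta/8$. So the procedure stops.

Since $\ln(m/\delta_s)\le\ln(4m/\delta)+2\ln s$, condition (4) holds for all $s\ge s_0$, where $2^{s_0}$ is at most a constant times the bound in the theorem. Stage $s$ uses $2^{s+1}$ examples, and stage $s_0+l$ is reached with probability at most $4^{-l}$. Hence $E\,T\le K2^{s_0}$.

*A universal hypothesizer.* Enumerate a countable algebra that generates the Borel sets of $X$. Given $n$ examples, minimize training error over its first $n$ members. Every Borel set can be approximated in measure by members of the algebra. By Hoeffding's inequality and a union bound, the misclassification probability therefore converges in probability to the Bayes error, for every distribution on $X\times\{0,1\}$. On an instance, this means that the error tends to 0 in probability. ∎

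### Proof of Theorem 3

**Lemma 2** *Suppose a test on $k$ examples says "random" with probability at most $\beta$ on every noise-free instance. Then for every $N\ge1$, on points from $P$ with fair-coin labels it says "random" with probability at most*
$$\beta+1-f(N)+\frac{k^2}{2N}.$$

*Proof.* This is the usual resampling argument; see, *e.g.*, [Barber, 2020]. Draw $N$ randomly labelled points, and give the test $k$ of them chosen with replacement. An index repeats with probability at most $k^2/(2N)$. Given that none does, the input is an independent randomly labelled sample. On the other hand, whenever $C$ fits the $N$ points, the input is a sample from a noise-free instance supported on them. ∎

We now turn the learner into such a test. Fix $(P,c,\eta)$ with $\eta>\epsilon$. Put $\kappa=\eta/(1-\eta)$ and $\gamma=(1-\epsilon/\eta)/8$. The test uses $t+l$ examples.

1. Filter the first $t$. Keep each example whose label agrees with $c$, and keep each other example with probability $\kappa$. Feed those kept to the learner.
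2. Say "random" if the learner stops with some $h$, and both $c$ and $h$ have disagreement rates within $\gamma$ of $1/2$ on the last $l$ examples.

By Hoeffding's inequality, both measured rates are within $\gamma$ of their means except with probability $\zeta=4e^{-2l\gamma^2}$.

*Random labels.* The filtered stream has exactly the law of $(P,c,\eta)$, and both mean rates are $1/2$. Let $T'$ be the number of unfiltered examples needed for the learner to stop. Each is kept with probability at least $1/2$, so $E\,T'\le2E\,T$, and $T'<\infty$ almost surely when $T<\infty$. The test says "random" with probability at least $\Pr\{T'\le t\}-\zeta$.

*Noise-free labels.* The filtered stream is again a noise-free instance. Let $b$ and $b'$ be the probabilities that $c$ and $h$ disagree with an unfiltered label. If both lie within $2\gamma$ of $1/2$, the error of $h$ on the filtered instance is at least
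$$\frac{\kappa b'}{1-b+\kappa b}\ge\eta\,\frac{1-4\gamma}{1+4\gamma}>\eta(1-8\gamma)=\epsilon.$$
So the test says "random" with probability at most $\delta+\zeta$.

(a) Here $f\equiv1$. Letting $N\to\infty$ in Lemma 2 gives $\Pr\{T'\le t\}\le\delta+2\zeta$. Now let $l$ and $t$ tend to infinity.

(b) We may assume $E\,T<\infty$. Here $\gamma\ge1/16$, so a constant $l$ gives $\zeta\le1/80$. Take $t=\lceil40E\,T\rceil$. Both error probabilities of the test are then at most $1/20+1/80=1/16$. Thus
$$R\le40E\,T+K.\tag{5}$$
If $m\ge2$, apply Lemma 2 with $k=R$ and $N=m-1$, for which $f(N)>1/2$. It gives $R^2\ge3(m-1)/4$. Since also $R\ge1$, in all cases
$$R\ge\sqrt m/2.\tag{6}$$
Combine (5) and (6). ∎

### Proof of Theorem 4

Let $X=[0,1]\cup\{2\}$, let $C$ be the finite subsets of $[0,1]$, and let $c=\emptyset$. Let $P$ put mass $p$ on the point 2 and spread the rest uniformly on $[0,1]$. Then $f(k)=(1-p/2)^k$, so $1/p\le m\le2/p$.

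Put $\alpha=3\epsilon\le\eta/2$ and $\eta'=(\eta-\alpha)/(1-2\alpha)$. Then $\eta/2\le\eta'<\eta$ and $\eta-\eta'\le6\Delta$. Let $Q$ be the law of examples with $x\sim P$ whose label is 1 with probability $\eta$ on $[0,1]$ and with probability $\eta'$ at 2. We claim that $Q\{T<\infty\}\le\delta$.

Choose a set $F$ of $N$ independent uniform points of $[0,1]$. Consider the instance with target $F$ and rate $\eta'$ whose distribution puts mass $p$ on 2, mass $(1-p)\alpha$ uniformly on $F$, and the rest uniformly on $[0,1]$. Fix $t$. Since $\alpha+\eta'(1-2\alpha)=\eta$, the law of the first $t$ examples, averaged over $F$, tends in total variation to $Q^t$ as $N\to\infty$.

Suppose the learner returns $h$ by time $t$, and let $a$ be the length of $\{x\in[0,1]:h(x)=1\}$. The unseen points of $F$ are independent of $h$. So the fraction of $F$ on which $h=1$ is $a+o(1)$ in probability. The error of $h$ is therefore at least
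$$(1-p)\big[(1-\alpha)a+\alpha(1-a)\big]-o(1)\ge\alpha/2-o(1),$$
which exceeds $\epsilon$ for large $N$. Reliability gives $Q\{T\le t\}\le\delta$ for every $t$, which proves the claim.

The relative entropy of one example from $(P,c,\eta)$ with respect to $Q$ is at most
$$\frac{p(\eta-\eta')^2}{v(\eta')}\le\frac{144p\Delta^2}{\eta}.$$
If $E\,T<\infty$, then Wald's identity [Wald, 1947] and the data-processing inequality for the event $\{T<\infty\}$ give
$$E\,T\cdot\frac{144p\Delta^2}{\eta}\ge\ln\frac1\delta.$$
Finally, $1/p\ge m/2$ and $\eta/\Delta^2\ge A/2$. ∎

### Proof of Theorem 5

The lower bounds are (5) and (6). For $R\le4m$, say "random" when $C$ fails to fit $4m$ examples, and use (1).

For the upper bound on $T^*$, fix $(P,c,\eta)$ and a test attaining $R$. Run N with the hypothesizer that always returns $c$, and change the score that E uses at index $j$.

If $\theta_j\ge\eta$, use the constant score 1. Otherwise put $\alpha=(\eta-\theta_j)/(1-2\theta_j)$ and score a partial labelling $z$ as follows, drawing all coins in advance.

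1. Among the examples with $z_t\ne*$, keep those that disagree with $c$. Keep each of the others with probability $\alpha/(1-\alpha)$.
2. Divide those kept into blocks of size $R$, discarding any remainder, and run the test on each block.
3. Take the product over blocks of $4$ for the answer "random" and $1/4$ otherwise.

Suppose $Z$ comes from any noise-free instance. Given their number, the kept examples are independent draws from another noise-free instance. Each factor then has mean at most $4/16+1/4<1$, so $E\,g(Z)\le1$. Apply Lemma 1(a) conditionally on the points and coins, and then average. This gives $E\,G_{jk}\le1$ on every instance of rate $\theta_j$. The validity proofs of Theorems 1 and 2 use nothing else about the score, so the learner is reliable.

On $(P,c,\eta)$, represent the labels as in the accuracy proof of Theorem 1. The number of examples kept from $Z$ is $B\sim\mathrm{Bin}(n,2\alpha\lambda_{jk})$, and they are points from $P$ with fair-coin labels. The reciprocal of each factor has mean at most $1/4+4/16=1/2$. Hence
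$$E[1/g(Z)]\le E\,2^{-\lfloor B/R\rfloor}.$$
This is the bound used in (3), with $R$ in place of $m$. The rest of the proofs of Theorems 1 and 2 applies unchanged. ∎

### Proof of Theorem 6

Theorem 2 shows that 2 implies 1. A learner as in 1 or 4 is reliable on noise-free instances, and it stops almost surely on instances with $\epsilon<\eta<1/2$. By Theorem 3(a), each of 1 and 4 therefore implies 2.

*2 implies 3.* Talagrand [1987] proved the following. If $C$ is not Glivenko–Cantelli for $P$, there is a measurable set $W$ with $P(W)>0$ such that, for every $k$, the tuples $(x_1,\dots,x_k,x_1',\dots,x_k')\in W^{2k}$ for which some concept is 0 on all $x_i$ and 1 on all $x_i'$ have outer measure $P(W)^{2k}$. Under our measurability assumption, $P(\cdot\mid W)$ then has $f\equiv1$, so its capacity is infinite.

*3 implies 4.* Use the stages of N with the universal hypothesizer. Write $L$ for misclassification probability, and $\hat L$ for its estimate on the second batch of the stage. Return $h$ if
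$$\hat L(h)-\inf_{c\in C}\hat L(c)+2t_s\le\epsilon,\qquad t_s=\sqrt{\frac{\ln(1/\delta_s)}{2n}}.$$
By Hoeffding's inequality, $L(h)\le\hat L(h)+t_s$ except with probability $\delta_s$. Applying the same inequality to fixed concepts whose losses approach $\inf_CL$ shows that $\inf_C\hat L\le\inf_CL+t_s$ except with probability $\delta_s$. So the rule errs with probability at most $\delta$.

Condition 3, applied to the distribution of $x$ given each label, gives $\inf_C\hat L\to\inf_CL$ in probability. Also $\hat L(h)$ tends in probability to the Bayes error, which is at most $\inf_CL$. The probability of stopping at stage $s$, given that it is reached, therefore tends to 1. ∎
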